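# Every Diffuse Distribution over Permutations Has a Hard Generating Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic generating circuits (PGCs) use cancellation to support exact inference for distributions such as the uniform distribution over spanning trees. We ask whether they can do the same for permutations when the modeler is free to choose the probabilities. We prove a density version of Valiant's theorem on the permanent. For every fixed $\delta>0$, if a distribution over the permutations of $n$ items has all probabilities at most $(n!)^{-\delta}$, then its generating polynomial is #P-hard to evaluate under nonuniform reductions. The result extends to matchings. Hence, unless $\#\mathrm P\subseteq\mathrm{FP/poly}$, no PGCs of polynomial size, bit length and formal degree approximate the uniform distribution over permutations pointwise within a factor $(n!)^{1-\delta}$. The exponent $\delta$ cannot be allowed to tend to zero unless PP has subexponential circuits. The proof finds a slightly noisy matching model inside every such distribution and runs a noise-tolerant computation on it.

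## 1. Introduction

Rankings, assignments and correspondences are all permutations, and a probabilistic model for such data should put all of its mass on permutations. Tractable probabilistic models are attractive here because they can enforce hard constraints and still answer queries exactly (Choi et al., 2015). Circuits with nonnegative weights, however, need exponential size even for the uniform distribution over permutations (Jerrum & Snir, 1982).

Zhang, Juba and Van den Broeck (2021) showed that obstacles of this kind can sometimes be removed. Their *probabilistic generating circuits* (PGCs) allow negative weights, and a PGC of polynomial size can spread its mass evenly over all $n^{n-2}$ spanning trees of the complete graph. They expected other concisely described distributions with efficient samplers to have small PGCs, and they asked where the boundary of tractable inference lies.

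For permutations, Valiant's theorem (1979) rules out the exactly uniform distribution under standard assumptions, since its generating polynomial is the permanent. But a modeler rarely needs exact uniformity. Moreover, every marginal of the uniform distribution can be approximated efficiently, even under soft evidence (Jerrum et al., 2004). This leads to our central question: *Is there any way to assign probabilities to permutations that spreads the mass widely and has a tractable generating polynomial?*

Earlier hardness results leave this open. Bläser (2023) and Broadrick et al. (2025) give particular distributions with no small PGCs under complexity assumptions. Curticapean (2021) classifies the immanants, whose coefficients are irreducible characters of the symmetric group. These arguments use the exact values of the coefficients. The recently reported arithmetic circuit lower bound for the permanent (see van Bremen & Pote, 2026) also concerns one choice of coefficients, and we do not use it. Leland & Choi (2025) prove hardness of approximate modeling, but for targets where approximate inference is already hard. A nearly uniform PGC would give additive estimates of Gaussian permanents, but the hardness of that task is a conjecture (Aaronson & Arkhipov, 2013).

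We show that the answer is no unless $\#\mathrm P\subseteq\mathrm{FP/poly}$. Our reduction needs no symmetry, no formula for the probabilities and no lower bound on any of them. It uses only that they are nonnegative and at most $(n!)^{-\delta}$. The key observation is that, after suitable soft evidence, every such distribution contains a matching model whose errors decay exponentially with their order. Exact inference can compute through errors of this kind.

Section 2 states the main theorem and its consequences. Section 3 finds the matching model, and Section 4 shows how to compute with it. Section 5 discusses what remains open. The remaining proofs are in the Appendix.

## 2. Diffuse Distributions Are Hard

In this section we define diffuse distributions, state the main theorem, and derive lower bounds for PGCs.

### 2.1. Generating Polynomials of Matchings

Let $E_n$ be the edge set of the complete graph $K_n$. A distribution $\Pr$ over the matchings of $K_n$ has one binary variable $X_f$ for each $f\in E_n$. Its generating polynomial is
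$$g(z)=\sum_M \Pr(M)\prod_{f\in M}z_f .$$
A PGC for $\Pr$ is a circuit of weighted sums and products that computes $g$. Following Broadrick et al. (2025), we restrict the degree so that evaluation takes polynomial time on a Turing machine. We call a sequence of PGCs *polynomially bounded* if its weights are rational and its size, bit length and formal degree (counting weights as variables) are polynomial in $n$.

**Definition 1.** Let $0<\delta\le1$. A distribution over the matchings of $K_n$ is *$\delta$-diffuse* if every matching has probability at most $n^{-\delta n}$.

A permutation of $n$ items, written as a permutation matrix, is a perfect matching of $K_{n,n}\subseteq K_{2n}$. For large $n$, a distribution over permutations with all probabilities at most $(n!)^{-\delta}$ is therefore $(\delta/3)$-diffuse.

### 2.2. A Density Version of Valiant's Theorem

For $c\in\{0,1\}^{r\times r\times r}$, let
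$$\operatorname{bias}(c)=2^{-r}\sum_{x\in\{0,1\}^r}(-1)^{\sum_{i,j,k}c_{ijk}x_ix_jx_k}.$$
Computing this quantity is #P-hard (Ehrenfeucht & Karpinski, 1990), and deciding whether it is positive is PP-hard. Our main theorem is unconditional. It says that one evaluation of any diffuse generating polynomial makes this decision.

**Theorem 1.** *For every $\delta\in(0,1]$ there are $\alpha>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le r\le n^\alpha$, and let $g$ be the generating polynomial of a $\delta$-diffuse distribution over the matchings of $K_n$. Then there are a threshold $\tau$ and points $z(c)\in[-n^3,n^3]^{E_n}$, each coordinate of which depends on at most one bit of $c$, such that*
$$g(z(c))\ge\tau+n^{-n}\ \text{ if }\operatorname{bias}(c)>0,\qquad g(z(c))\le\tau-n^{-n}\ \text{ otherwise.}$$

**Corollary 1.** *Fix $\delta$. For all large even $n$, let $g_n$ be the generating polynomial of a $\delta$-diffuse distribution over the matchings of $K_n$.*

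1. *Evaluating $g_n$ at rational points, to within $n^{-n}/4$, is #P-hard under polynomial-time Turing reductions with polynomial advice.*
2. *The $g_n$ have no polynomially bounded PGCs unless $\#\mathrm P\subseteq\mathrm{FP/poly}$.*
3. *If the $g_n$ have polynomial-size PGCs with arbitrary real weights, then every language in PP is decided by the sign of polynomial-size real arithmetic circuits.*

In particular, $\sum_{\pi\in\mathcal A_n}\prod_i z_{i,\pi(i)}$ is hard in this sense for *every* sequence of sets $\mathcal A_n$ of at least $(n!)^\delta$ permutations. Also, unless $\#\mathrm P\subseteq\mathrm{FP/poly}$, no polynomially bounded PGCs are pointwise within a factor $(n!)^{1-\delta}$ of the uniform distribution over permutations. For comparison, even a point mass exceeds the uniform probabilities by only a factor $n!$.

The next proposition shows why $\delta$ is fixed.

**Proposition 1.** *If $\delta_n\to0$, then there are distributions over permutations with all probabilities at most $(n!)^{-\delta_n}$ that have PGCs of size $2^{n^{o(1)}}$ with nonnegative weights.*

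By Theorem 1, evaluation in time $2^{n^{o(1)}}$ for a fixed $\delta$ would give PP circuits of size $2^{r^{o(1)}}$ on inputs of length $r$. Unless such circuits exist, the threshold for subexponential evaluation is therefore min-entropy of order $n\log n$, and negative weights do not move it.

Three remarks close this section.

1. Nonnegativity of the coefficients is essential. The determinant has the same monomials as the permanent, with coefficients of the same magnitude.
2. The reduction does not look inside the circuit. It applies to any model that computes exact probabilities of soft evidence, that is, values of $g$ at nonnegative points. Interpolation along the line $z+t\mathbf 1$ gives all other values.
3. Min-entropy can be replaced by Rényi entropy of any fixed order $t>1$, since $\sum_M\Pr(M)^t\le n^{-\delta n}$ implies that $\Pr$ is $(\delta/t)$-diffuse.

## 3. Diffuse Distributions Contain Matching Models

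In this section we find a set of edges on which a diffuse distribution behaves simply: edges that share a vertex exclude each other, and all other dependence is weak. From now on $\Pr$ is $\delta$-diffuse, $n$ is large in terms of $\delta$, and implied constants depend only on $\delta$. We put
$$q=2/\delta,\qquad \beta=\delta/2,\qquad \varepsilon=\beta/4000,\qquad k=\lceil 3/\beta\rceil,\qquad \Lambda=n^{2\varepsilon}.$$

### 3.1. Removing Global Dependence

A diffuse distribution can have strong global dependence. For example, it can be a mixture of very different components. Soft evidence removes this. For $a\in\mathbb R_{\ge0}^{E_n}$ with $g(a)>0$, define the *tilt*
$${\Pr}_a(M)=\Pr(M)\prod_{f\in M}a_f\,/\,g(a).$$
We write $\mathbb E_a$ for its expectation and $p_f=\mathbb E_aX_f$ for its marginals.

**Lemma 1.** *There is $a\in[0,1]^{E_n}$ with $g(a)\ge n^{-\delta n/2}$ such that:*

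1. *for all $h\in\mathbb R^{E_n}$, we have $\ \mathbb E_a\exp\langle h,X\rangle\le\exp\big(\sum_f p_f(e^{qh_f}-1)/q\big)$;*
2. *the marginals $p_f$ that lie in $[n^{-2},n^{-\beta}]$ sum to at least $\delta n/9$.*

The first inequality gives Chernoff bounds for all linear statistics. It is a form of the entropic independence of Anari et al. (2022), obtained here by optimizing over tilts. We fix this $a$, and we call an edge *usable* if $n^{-2}\le p_f\le n^{-\beta}$.

### 3.2. Finding a Piece That Mixes

The usable edges may form a sparse graph with many bottlenecks, so we pass to a better-connected piece. Given a set $W$ of $N$ vertices, let $E_W$ be the set of usable edges inside $W$. Let $P$ be the symmetric $W\times W$ matrix with entries $p_f$ on $E_W$ and zeros elsewhere. We call a matrix *substochastic* if it is symmetric and nonnegative with row sums at most one. The matrix $P$ is substochastic because $X$ is a matching.

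**Lemma 2.** *There are a set $W$ with $N\ge n^{11\beta/12}$, a positive integer $\ell=O(1)$ and a distribution $u$ on $W$ such that, with $L=12k\ell+4$:*

1. *for all substochastic $D_1,\dots,D_{2\ell}$, every entry of $PD_{2\ell}\cdots PD_1$ is at most $49n^\varepsilon/N$;*
2. *$\max_vu(v)\le\Lambda^2/N$, and two independent samples $v,w$ from $u$ satisfy $P^L(v,w)\ge1/(\Lambda^3N)$ with probability at least $1-2/\Lambda^2$.*

We call a pair $(v,w)$ *good* if it satisfies the last inequality. The distribution $u$ comes from dependent random choice (Fox & Sudakov, 2011).

### 3.3. The Embedding Theorem

The *$L$-subdivision* $H$ of a graph $G$ replaces each edge of $G$ by a path with $L$ edges. We call these paths *bridges*, and we call the vertices of $G$ *terminals*.

**Definition 2.** Let $\varphi$ map the vertices of $H$ into $K_n$ so that edges go to usable edges. The *centered moment* of a matching $M$ of $H$ is
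$$\kappa_\varphi(M)=\mathbb E_a\prod_{e\in M}\Big(\frac{X_{\varphi(e)}}{p_{\varphi(e)}}-1\Big).$$

Independent variables would have $\kappa_\varphi(M)=0$ for all $M\neq\emptyset$. For uniform permutations of $n$ items, two disjoint edges have centered moment $1/(n-1)$.

**Theorem 2.** *There is $\gamma=\gamma(\delta)>0$ with the following property. Let $G$ be a simple graph with all degrees between $1$ and $5$, whose $L$-subdivision $H$ has at most $n^\gamma$ edges. Then there is an injective $\varphi$ as in Definition 2 such that*
$$|\kappa_\varphi(M)|\le n^{-2\gamma|M|}\qquad\text{for every matching } M\text{ of }H.$$

Graphs of polynomial average degree are known to contain short subdivisions (Kostochka & Pyber, 1988; Dvořák, 2007). The new content of Theorem 2 is the simultaneous control of exponentially many moments of a dependent distribution. To get it, we replace $X$ by sparse random subsets of its edges. There are few such subsets, so a union bound lets us apply Lemma 1 repeatedly, gaining a power of $n$ each time. This step is in the spirit of Maurey's sampling argument and of fingerprints in the container method (Balogh et al., 2015; Saxton & Thomason, 2015).

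To use the theorem, take edge weights $y\in\mathbb R^{E(H)}$. For a matching $F$ of $H$, let
$$Z_F(y)=\sum_{M\supseteq F}\ \prod_{e\in M}y_e,$$
where $M$ ranges over the matchings of $H$. Thus $Z_\emptyset$ is the matching polynomial of $H$. Set $z_f=a_f(1+y_e/p_f)$ if $f=\varphi(e)$, and set $z_f=a_f$ on all other edges. Then
$$\frac{g(z)}{g(a)}=\mathbb E_a\prod_{e\in E(H)}\Big(1+y_e\frac{X_{\varphi(e)}}{p_{\varphi(e)}}\Big)=Z_\emptyset(y)+\sum_{F\ne\emptyset}\kappa_\varphi(F)\,Z_F(y).\tag{1}$$
For the second equality, expand the product. Terms containing two adjacent edges vanish, and a matching $M$ contributes $\prod_{e\in M}y_e\sum_{F\subseteq M}\kappa_\varphi(F)$.

## 4. Matching Models Compute Despite Noise

Equation (1) gives us a matching polynomial plus noise. The usual reductions make $Z_\emptyset$ exponentially small through cancellation, so a single noise term could overwhelm it. In this section we build instances where the low-order noise cancels along with the signal.

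### 4.1. Two Gadgets

Simulating local functions by signed matching gadgets goes back to Valiant (1979); see also Curticapean & Marx (2016). We need the following versions.

**Lemma 3.**

1. *There is a graph with nine edges, maximum degree four and three designated outer vertices, with the following property. For each $\psi:\{0,1\}^3\to\mathbb Q$ with $\psi(1,1,1)=1$, there are rational edge weights such that, for every $x$, the matchings avoiding the outer vertices $i$ with $x_i=1$ have total weight $\psi(x)$.*
2. *Let $L\equiv4\pmod 6$, and give a path with $L$ edges the weights $w,-1,\dots,-1$. Its matchings that use neither end edge have total weight $-1$. Those that use both have total weight $-w$. Those that use only a specified end edge have total weight $0$.*

By the second part, a bridge behaves like a single edge of weight $w$, up to a factor $-1$.

### 4.2. A Robust Instance

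We protect the computation in two ways. First, each input variable is written as the parity of many *shares*, so that a few shares reveal nothing about it. This idea comes from private circuits (Ishai et al., 2003). Second, every two occurrences of a share are tied together, so that a few faults cannot separate many of them. Fujii (2016) uses fault tolerance for a related purpose in proving hardness of noisy quantum sampling.

**Lemma 4.** *Let $L\equiv4\pmod6$, $r\ge2$ and $m=6r^2$. There is a simple graph $G$ with $O(r^{10})$ edges and degrees between $1$ and $5$, whose $L$-subdivision has edge weights $y(c)$ with the following properties, for a constant $C=C(L)$. Each weight lies in $[-C,C]$ and depends on at most one bit of $c$. Moreover $Z_\emptyset=2^m\operatorname{bias}(c)$, and*
$$|Z_F|\le\begin{cases}C^{|F|}\,2^m\,|\operatorname{bias}(c)|&\text{if }|F|<r,\\ C^{|F|}\,2^m&\text{for all }F.\end{cases}$$

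We can now prove the main theorem.

*Proof of Theorem 1.* Take $\alpha=\gamma/11$. For large $n$, the subdivision in Lemma 4 has at most $n^\gamma$ edges, so Theorem 2 embeds it. Define $z(c)$ from $y(c)$ as in (1). Its coordinates have magnitude at most $1+Cn^2\le n^3$.

There are at most $n^{\gamma j}$ matchings $F$ of size $j$, and $Cn^{-\gamma}\le1/4$. Writing $V=2^{-m}g(z(c))/g(a)$, we obtain
$$|V-\operatorname{bias}(c)|\le|\operatorname{bias}(c)|\sum_{1\le j<r}4^{-j}+\sum_{j\ge r}4^{-j}\le\frac{|\operatorname{bias}(c)|+2^{-r}}3 .$$
If the bias is positive, it is at least $2^{1-r}$, so $V\ge2^{-r}$. Otherwise $V\le2^{-r}/3$. The threshold $\tau=\frac23\,2^{m-r}g(a)$ separates these cases with margin $2^{m-r}g(a)/3\ge n^{-n}$. ∎

## 5. Conclusion and Perspectives

We have shown that nonnegativity and density alone make a generating polynomial over permutations #P-hard under nonuniform reductions. Spanning trees and permutations are families of similar size, and both admit efficient approximate inference. Unless $\#\mathrm P\subseteq\mathrm{FP/poly}$, only the first carries polynomially bounded PGCs with min-entropy of order $n\log n$.

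Three questions remain. First, our hypothesis bounds every probability, so the theorem does not rule out approximation in total variation or Kullback–Leibler divergence, or models that put mass outside the matchings. Second, the reduction needs soft evidence, and we do not know whether a diffuse distribution can have tractable ordinary marginals. Third, the reduction ends with a comparison. An algebraic reduction would allow lower bounds for the permanent to transfer directly to all diffuse PGCs.

## Appendix A. Proofs

### Proof of Lemma 1

The function $\Phi(a)=g(a)\exp(-\sum_fa_f^q/q)$ tends to zero at infinity on the nonnegative orthant. Let $a$ maximize it. Comparing $a$ with $(a_fe^{h_f})_f$ gives
$$\mathbb E_a\exp\langle h,X\rangle\le\exp\Big(\sum_fa_f^q(e^{qh_f}-1)/q\Big)\qquad\text{for all }h.$$
Equality holds at $h=0$, so the gradients of the two sides agree there. Hence $p_f=a_f^q$. This proves part 1 and shows that $a_f\le1$.

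Now compare $a$ with the point whose coordinates all equal $n^{-1/q}$. A matching has at most $n/2$ edges, so
$$g(a)\ge\Phi(a)\ge(en)^{-n/(2q)}\ge n^{-\delta n/2}.$$
Therefore ${\Pr}_a(M)\le n^{-\delta n/2}$ for every $M$, and ${\Pr}_a$ has entropy at least $(\delta/2)n\ln n$.

By subadditivity, this entropy is at most $\sum_fp_f\ln(e/p_f)$. Let $w$ be the sum in part 2. Splitting the edges into those with large, usable and small marginals, and using $\sum_fp_f\le n/2$, we get
$$\frac\delta2\,n\ln n\le\frac n2(1+\beta\ln n)+\Big(w+\frac12\Big)(1+2\ln n).$$
Thus $w\ge(\delta/8-o(1))n$. ∎

### Proof of Lemma 2

**Choice of $W$.** Let $p(S)$ be the sum of the marginals of the usable edges inside $S$. Put $B=48k/\varepsilon$ and $\zeta_i=B^{\,i-1-1/\varepsilon}$. The full vertex set $W_0$ satisfies $p(W_0)\ge n^{-\zeta_0}|W_0|$ by Lemma 1. As long as there is a nonempty $S\subseteq W_i$ with
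$$|S|\le n^{-\varepsilon}|W_i|\qquad\text{and}\qquad p(S)\ge n^{-\zeta_{i+1}}|S|,$$
set $W_{i+1}=S$. This process stops at some $i\le1/\varepsilon$.

Take $W=W_i$, $\zeta=\zeta_i$ and $\ell=\lceil2/(B\zeta)\rceil$. Since $B\zeta\le1$, we have $\ell\le3/(B\zeta)$, so $L\zeta\le16k\ell\zeta\le\varepsilon$. From $n^{-\zeta}N\le p(W)\le n^{-\beta}N^2$ we get $N\ge n^{\beta-\zeta}\ge n^{11\beta/12}$.

**Part 1.** Put $\omega=n^{-B\zeta}$, and let $S\subseteq W$ have size at most $n^{-\varepsilon}N$. Every nonempty $S'\subseteq S$ has $p(S')<\omega|S'|$, so it has a vertex of weighted degree at most $2\omega$ inside $S'$. Removing such vertices one at a time writes the principal submatrix $P[S]$ as $O+O^\top$, where $O\ge0$ has row sums at most $2\omega$ and column sums at most $1$. As in Hayes (2006), the Schur test gives
$$\|P[S]\|_2\le2\sqrt{2\omega}\le\omega^{1/4}\le1/2 .$$

Let $x\ge0$ with $\|x\|_1\le1$, and take $S=\{v:x_v+(Px)_v>2n^\varepsilon/N\}$. Then $|S|\le n^{-\varepsilon}N$. Outside $S$, both $x$ and $Px$ have squared Euclidean norm at most $2n^\varepsilon/N$. Hence
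$$\|Px\|_2\le\omega^{1/4}\|x\|_2+2\sqrt{2n^\varepsilon/N}.$$
Substochastic matrices increase neither $\|\cdot\|_1$ nor $\|\cdot\|_2$, and $\omega^{\ell/4}\le N^{-1/2}$. So a product of substochastic matrices that contains $\ell$ factors $P$ maps each standard basis vector to a vector of norm at most $7\sqrt{n^\varepsilon/N}$. Every entry in part 1 is an inner product of two such vectors.

**Part 2.** Let $R=P^{L/2}$. Its entries are at most $\Lambda/N$ by part 1. For $o\in W$, let $s_o$ be the sum of row $o$ of $R$. Let $b_o=\sum R(o,v)R(o,w)$, where the sum is over the pairs $(v,w)$ that are not good. Since $L$ is even, Jensen's inequality applied to the spectrum of $P$ gives
$$\sum_os_o^2=\mathbf 1^\top P^L\mathbf 1\ge N(\mathbf 1^\top P\mathbf 1/N)^L\ge Nn^{-\zeta L}\ge N/\Lambda .$$
Also $\sum_ob_o\le N/\Lambda^3$, by the definition of a good pair. So some $o$ satisfies
$$s_o^2\ge\frac1{2\Lambda}+\frac{\Lambda^2b_o}2 .$$
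Take $u=R(o,\cdot)/s_o$. Then $u\le\Lambda\sqrt{2\Lambda}/N\le\Lambda^2/N$, and a random pair fails to be good with probability $b_o/s_o^2\le2/\Lambda^2$. ∎

### Proof of Theorem 2

We will choose $\gamma\le\varepsilon$, so assume that $|E(H)|\le n^\varepsilon$. Put $\rho=n^{-\beta/3}$ and $\eta=n^{-\beta/8}$. We restrict $X$ and $p$ to $E_W$, and we identify vectors indexed by $E_W$ with symmetric matrices.

**Step 1: a random map.** Place the terminals independently according to $u$. Fail unless the two ends of every bridge form a good pair. Then map each bridge independently to a walk between its ends, chosen with probability proportional to its $P$-weight. This defines a subprobability measure
$$Q(\varphi)=\prod_{v\in V(G)}u(\varphi(v))\prod_{vw\in E(G)}\frac{\mathbf 1[(\varphi(v),\varphi(w))\text{ is good}]}{P^L(\varphi(v),\varphi(w))}\prod_{e\in E(H)}p_{\varphi(e)}$$
on the maps that send edges into $E_W$. Its total mass is at least $1-2n^\varepsilon/\Lambda^2=1-o(1)$.

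We claim that the non-injective maps have mass $o(1)$. The law of one bridge is at most $\Lambda^7/N$ times the $P$-weight of the walk. For two bridges that share a terminal, viewed as one walk, the factor is $\Lambda^{12}/N$. Walks of a fixed length in which two specified positions coincide have total weight at most $Nn^{-\beta}$, because every entry of a positive power of $P$ is at most $n^{-\beta}$. So two vertices on such a walk collide with probability at most $\Lambda^{12}n^{-\beta}$. Two vertices on disjoint bridges collide with probability at most $N(\Lambda^7/N)^2$. There are at most $4n^{2\varepsilon}$ pairs of vertices, and the claim follows.

Steps 2–5 show that every nonempty matching $M$ of $H$ satisfies
$$\sum_\varphi Q(\varphi)\,|\kappa_\varphi(M)|\le n^{-\beta|M|/(480L)}.\tag{2}$$

**Step 2: thinned walks still mix.** A *thinning* of $X$ is a vector $Y=\mathbf 1_S/\rho$, where $S$ keeps each edge of $X$ independently with probability $\rho$. Thus $\mathbb E[Y\mid X]=X$.

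*Claim.* Fix $X$. Let $T$ be a product of between $4k\ell+1$ and $L$ factors, each equal to $P$ or to $P+Y$, with independent thinnings $Y$. Suppose that the first and last factors are $P$, and that no two consecutive factors contain a thinning. Then every entry of $T$ is at most $\Lambda/N$, except with probability $O(n^2\exp(-n^{\beta/3}))$.

To prove this, compute a column of $T$. Start from a column $x_0$ of $P$, and apply steps of the form $x_{i+1}=Px_i$ or $x_{i+1}=P(P+Y)x_i$. There are at least $2k\ell$ steps, and each $Y$ is independent of the current $x_i$.

A sum of independent variables in $[0,b]$ exceeds twice its mean plus $\lambda b$ with probability at most $e^{-\lambda}$. Each edge of $X$ contributes at most $2n^{-\beta}\|x_i\|_\infty/\rho$ to a coordinate of $PYx_i$, and at most $2\|x_i\|_\infty/\rho$ to $\|Yx_i\|_1$. Take $\lambda=n^{\beta/3}$ and $\theta=2n^{-\beta/3}$. Outside an event of the stated probability, all steps for all columns satisfy
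$$x_{i+1}\le4PD_ix_i+\theta\|x_i\|_\infty\mathbf 1,\qquad\|x_{i+1}\|_1\le3\|x_i\|_1+2n^{2\beta/3}\|x_i\|_\infty .$$
Here $D_i$ is $I$ or $(P+X)/2$, and both are substochastic.

The first inequality gives $\|x_{i+1}\|_\infty\le5\|x_i\|_\infty$, so $\|x_i\|_\infty=O(n^{-\beta})$. The second then gives $\|x_i\|_1=O(1)$. Iterating the first inequality and applying Lemma 2, we find
$$\|x_{i+2\ell}\|_\infty\le O(n^\varepsilon/N)+O(\theta)\|x_i\|_\infty .$$
Since $\theta^k=O(1/n)$, the norm is $O(n^\varepsilon/N)$ after $k$ such blocks. The remaining steps cost a constant factor, which proves the claim.

**Step 3: active edges.** Fix $M$. Let each terminal *own* the nearer half of each of its bridges. Call a terminal *touched* if it owns an edge of $M$, and call a bridge *touched* if it contains one. Among the $t$ touched terminals, choose a set $U$ that is independent in $G$ and has size at least $t/6$. We declare the following edges *active*:

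- for each terminal in $U$, a nearest edge of $M$ among those it owns;
- for each other terminal, the edge of $M$ incident to it, if there is one.

Each terminal owns at most one active edge. List the active edges as $e_1,\dots,e_d$, and call the other edges of $M$ *inactive*. We have $d\ge t/6$. So at most $5t\le30d$ bridges are touched, and $|M|\le30Ld$.

For each active edge, delete the part of its bridge that runs from its owner up to and including that edge. What remains of a touched bridge is its *core*. Cores have the following properties.

- A core has at least $L/2-1\ge4k\ell+1$ edges, because at most one end of its bridge is in $U$.
- Every inactive edge lies in a core, because each active edge is nearest to its owner.
- The end edges of a core are not in $M$. Such an edge is either adjacent to an active edge or incident to a terminal, and every edge of $M$ incident to a terminal is active.

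**Step 4: a bounded kernel.** Draw $X$ from ${\Pr}_a$. Given $X$, draw independent thinnings $Y_e=\mathbf 1_{S_e}/\rho$ for $e\in M$. Let $\sigma(\varphi)$ be the sign of $\kappa_\varphi(M)$. For $f_1,\dots,f_d\in E_W$, define
$$K_0(f_1,\dots,f_d)=\sum_{\varphi:\ \varphi(e_i)=f_i\ \forall i}\frac{Q(\varphi)\sigma(\varphi)}{p_{f_1}\cdots p_{f_d}}\prod_{e\text{ inactive}}\Big(\frac{Y_e(\varphi(e))}{p_{\varphi(e)}}-1\Big),$$
and for $1\le j\le d$ define
$$K_j(f_{j+1},\dots,f_d)=\sum_fK_{j-1}(f,f_{j+1},\dots,f_d)\,\big(Y_{e_j}(f)-p_f\big).$$
Then $K_d$ is a random number. By the conditional independence of the thinnings, its mean is the left side of (2). We always have $|K_d|\le n^{3|M|}$, since $1/(\rho p_f)\le n^3$.

We claim that
$$\|K_0\|_\infty\le(2\Lambda^{122}/N)^d\tag{3}$$
whenever the conclusion of Step 2 holds for every core. Take absolute values term by term, and fix one of the $2^d$ ways to orient $f_1,\dots,f_d$. Each active edge now has weight $1$, each inactive edge has weight at most $P+Y_e$, and every other edge has weight $P$. We sum over $\varphi$ in three stages.

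- The interior of an untouched bridge, with its normalizing factor, contributes at most $1$.
- The interior of a core contributes at most $\Lambda/N$, and the normalizing factor of its bridge is at most $\Lambda^3N$. So a touched bridge contributes at most $\Lambda^4$.
- The remaining sum factors over the terminals. A terminal with no active edge contributes $\sum_vu(v)=1$. A terminal with an active edge contributes $\sum_vu(v)P^i(v,w)\le\Lambda^2/N$, for some $i\ge0$ and a fixed vertex $w$.

The product is at most $2^d\Lambda^{120d}(\Lambda^2/N)^d$, which is (3).

**Step 5: each active edge gains a power of $n$.** Let $h\in[-1,1]^{E_W}$ be fixed. Apply Lemma 1 to $\pm\eta h/q$, using $e^x-1-x\le x^2$ for $|x|\le1$ and $\sum_{f\in E_W}p_f\le N/2$. Markov's inequality gives
$${\Pr}_a\big(|\langle h,X-p\rangle|>\eta N\big)\le2\exp\big(-\eta^2N/(2q)\big).\tag{4}$$
Since $X$ has at most $N/2$ edges, Bernstein's inequality gives, for a thinning $Y$,
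$$\Pr\big(|\langle h,Y-X\rangle|>\eta N\ \big|\ X\big)\le2\exp(-\eta^2\rho N/2).\tag{5}$$

Call the vectors $h=K_{j-1}(\cdot,f_{j+1},\dots,f_d)/\|K_{j-1}\|_\infty$ the *tests at stage $j$*. If $K_{j-1}=0$, take $h=0$. The tests depend on $X$ only through the sets $S_e$, and those at stage $j$ do not depend on $S_{e_j}$.

Except with probability $|M|e^{-\rho N/6}$, every $S_e$ has at most $\rho N$ edges. As the $S_e$ range over all subsets of $E_W$ of at most this size, the number of possible tests is at most
$$|M|\,n^{2|M|(\rho N+1)}=\exp\big(o(\eta^2N)\big).$$
Here we used $|M|\le n^\varepsilon$ and $\rho/\eta^2=n^{-\beta/12}$. This is a deterministic family, so we can apply (4) to all of its members by a union bound.

Next, for each $j$, condition on $X$ and on every thinning except $Y_{e_j}$. Apply (5) to the at most $n^{2|M|}$ tests at stage $j$. Note that $\eta^2\rho N\ge n^{\beta/3}$.

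All the exceptional events, including those from Step 2, have total probability at most $\exp(-n^{\beta/4})$. Outside them, $\|K_j\|_\infty\le2\eta N\|K_{j-1}\|_\infty$ for every $j$. With (3), this gives
$$\mathbb E|K_d|\le(4\Lambda^{122}\eta)^d+n^{3|M|}\exp(-n^{\beta/4})\le n^{-\beta d/16},$$
because $\Lambda^{122}\eta=n^{-0.064\beta}$. Since $d\ge|M|/(30L)$, this proves (2).

**Step 6: one map for all matchings.** Let $L_0(\delta)$ be an upper bound on $L$, and set $\gamma=\min\{\varepsilon,\beta/(1920L_0)\}$. The right side of (2) is then at most $n^{-4\gamma|M|}$. By Markov's inequality, the maps that violate the theorem's bound for some $M$ have total mass at most
$$\sum_{j\ge1}n^{\gamma j}\,n^{2\gamma j}\,n^{-4\gamma j}=o(1).$$
By Step 1, some injective map satisfies all the bounds. ∎

### Proof of Lemma 3

**Part 1.** Join the outer vertices $1,2,3$ in a triangle with weights $w_{ij}$. Join each outer vertex $i$ to a common center with weight $s_i$, and to its own leaf with weight $\mu_i-1$.

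Work in $\mathbb Q[\xi_1,\xi_2,\xi_3]/(\xi_1^2,\xi_2^2,\xi_3^2)$. The function $\psi$ realized by these weights satisfies
$$\sum_x\psi(x)\prod_{i:x_i=0}\xi_i=\Big(1+\sum_is_i\xi_i\Big)\exp\Big(\sum_i\mu_i\xi_i+\sum_{i<j}w_{ij}\xi_i\xi_j\Big).$$
In the logarithm of the right side, the coefficient of $\xi_1\xi_2\xi_3$ is $2s_1s_2s_3$, which can take any rational value. The $\mu_i$ and $w_{ij}$ then set the linear and quadratic coefficients freely. So every element with constant term one is obtained.

**Part 2.** Let $b_j$ be the matching polynomial of a path with $j$ edges of weight $-1$. Then $b_0=1$, $b_1=0$ and $b_j=b_{j-1}-b_{j-2}$. The sequence repeats $1,0,-1,-1,0,1$. The three totals are $b_{L-2}=-1$, $\ -wb_{L-4}=-w$, and a multiple of $b_{L-3}=0$. ∎

### Proof of Lemma 4

**Construction.** Replace each of the $r$ variables by the sum modulo $2$ of $6r$ shares. This gives a cubic form $\tilde c$ in $m$ shares with the same bias as $c$. Each coefficient of $\tilde c$ is one bit of $c$.

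We build a 3-regular network whose edges carry bits and whose nodes carry functions.

- There is one *gate* node for each ordered triple of shares. Its function is $-(-1)^{x_1x_2x_3}$ if the corresponding coefficient of $\tilde c$ is one, and the constant $1$ otherwise.
- Each share has $D=3m^2$ occurrences in gates. For each occurrence we create a cycle of $D$ *equality* nodes. Their function is $1$ if the three incident bits agree, and $0$ otherwise.
- One node of each cycle is joined to its gate. The other nodes are used to join every two cycles of the same share by one edge.

Replace each node by the gadget of Lemma 3. Attach the network edges, with weight one, to distinct outer vertices. This gives a simple graph $G$ with $O(m^5)=O(r^{10})$ edges and maximum degree five. Weight its bridges as in Lemma 3.

By that lemma, $Z_\emptyset$ equals $(-1)^{|E(G)|}$ times the sum, over all assignments of bits, of the product of the node functions. The number of nodes, $m^3(1+3D)$, is divisible by four, and $|E(G)|$ is $21/2$ times this number. So $|E(G)|$ is even. The number of nonconstant gates is a multiple of $(6r)^3$, so it is also even. Hence
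$$Z_\emptyset=\sum_{x\in\{0,1\}^m}(-1)^{\tilde c(x)}=2^m\operatorname{bias}(c).$$

**Faults.** Fix $F$. Call a node *faulty* if $F$ meets a bridge inside its gadget or a bridge of an incident network edge. There are $t\le2|F|$ faulty nodes. Split $Z_F$ into $8^t$ terms by specifying which outer vertices of the faulty gadgets are matched along their network bridges.

In each term, the faulty gadgets and the bridges between them contribute a factor of magnitude at most $C_0^t$, where $C_0$ depends only on $L$. Every other bridge and gadget behaves as in Lemma 3. Up to sign, the remaining factor is a sum $\Sigma$ of products of the non-faulty node functions, with the bits next to faulty nodes prescribed.

Call a gate *dirty* if it is faulty or if one of its three cycles contains a faulty node. At most $t$ gates are dirty. Call a share *pinned* if one of its equality nodes, or one of the gates in which it occurs, is faulty. Every pinned share occurs in a dirty gate.

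The edges of an unpinned share all carry one free bit. For a pinned share, every connected component of non-faulty equality nodes is adjacent to a faulty node. So all of its bits are determined, or else $\Sigma=0$. Its fault-free cycles all carry the same bit, because any two of them are joined by an edge. We take this bit as the value of the share, or zero if it has no fault-free cycle.

Every gate that is not dirty therefore reads the values of its three shares correctly. Gate functions take the values $\pm1$, so
$$\Sigma=\sum_{x\in\{0,1\}^m}(-1)^{\tilde c(x)}J(x),$$
where $J$ fixes the values of the pinned shares and corrects the factors of the dirty gates. We have $|J|\le1$, and $J$ depends only on the at most $3t\le6|F|$ shares that occur in dirty gates.

In all cases $|\Sigma|\le2^m$. If $|F|<r$, then $J$ omits at least one share of every original variable. For uniform $x$, the $r$ parities are then independent of $J(x)$, and so $|\Sigma|\le2^m|\operatorname{bias}(c)|$. Summing the $8^t$ terms proves both bounds. ∎

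### Proof of Corollary 1

We first recall why the sign of the bias is PP-hard. Let $\Gamma$ be a Boolean circuit with inputs $x$ and $s$ NAND gates. For the $j$th gate, with inputs $a_j$ and $b_j$, introduce a variable $v_j$ for its value and a multiplier $\lambda_j$. The polynomial
$$v_{\mathrm{out}}+\sum_j\lambda_j(v_j+1+a_jb_j)$$
over $\mathbb F_2$ has degree at most three and no constant term. It can be written as a cubic form by repeating variables. Averaging over the $\lambda_j$ and then the $v_j$ shows that its bias is $2^{-s}\,\mathbb E_x(-1)^{\Gamma(x)}$. Deciding whether this is positive is PP-complete, and $\#\mathrm P\subseteq\mathrm{FP}^{\mathrm{PP}}$.

Given $r$, choose an even $n=r^{O(1)}$ to which Theorem 1 applies. The advice consists of $\tau$ and, for each coordinate of $z(c)$, the bit it reads and its two possible values. On $[-2n^3,2n^3]^{E_n}$, every partial derivative of $g_n$ has magnitude at most $(2n^3)^{n/2}$. So rounding the advice to $O(n\log n)$ bits per number changes $g_n(z(c))-\tau$ by less than $n^{-n}/2$. This proves part 1.

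Polynomially bounded PGCs can be evaluated at rational points in polynomial time, given the circuit as advice. This proves part 2.

For part 3, each coordinate of $z(c)$ is an affine function of one bit. The Boolean circuit that computes $c$ from an input can be simulated by an arithmetic circuit. Compose these with the PGC and subtract $\tau$. ∎

### Proof of Proposition 1

Let $b=\lceil3n^{2\delta_n}\rceil=n^{o(1)}$. Form $\lfloor n/b\rfloor$ blocks of $b$ items, permute each block uniformly and independently, and fix the remaining items. For large $n$, the support has size
$$(b!)^{\lfloor n/b\rfloor}\ge(b/e)^{n/2}\ge(n!)^{\delta_n}.$$
Up to normalization and the variables of the fixed items, the generating polynomial is a product of $b\times b$ permanents. Dynamic programming over subsets of columns computes each of them with $O(b2^b)$ additions and multiplications. The total size is $O(n2^b)=2^{n^{o(1)}}$. ∎
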